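# Conditional Polynomial-Factor Hardness of Parallel Search for Regularities with Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Eilat studies a decision maker who seeks the most accurate linear regression within a budget on an additive cost of its coefficients. He concludes that computational complexity cannot explain fact-free learning when this cost is convex. This work considers a decision maker who has polynomially many processors but only polylogarithmic time. Suppose that there are $m$ variables and that the cost is convex, growing like a rational power $p_0$ near zero and $p_\infty$ near infinity. Let $D=\max\{|p_0-2|,|p_\infty-2|\}$. Ridge regression attains any feasible accuracy, up to a fixed tolerance, at $O(m^{D/2})$ times the budget. We prove that for $D>0$ and any $\delta>0$, spending $m^{D/4-\delta}$ times the budget does not suffice in the worst case, even to explain one percent of the variance when a perfect regularity is affordable. The lower bound assumes that reversible circuits of slightly more than logarithmic width cannot be evaluated with the same parallel resources, a hypothesis stronger than $P\ne NC$. Under this hypothesis, the best exponent for Lasso lies between $1/4$ and $1/2$.

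## 1. Introduction

Aragones, Gilboa, Postlewaite and Schmeidler (2005, hereafter *AGPS*) ask how a person can be surprised by a regularity in data that he already knows. Their answer is that a regularity may be easy to check and hard to find. Eilat (n.d.) observes that this answer depends on how the complexity of a regularity is measured. He charges a regression with coefficients $b_1,\dots,b_m$ the cost $\sum_j\varphi(b_j)$. The search is NP-hard when $\varphi$ is nonlinear and concave on the positive half-line, or jumps at zero. When $\varphi$ is convex, as in Lasso (Tibshirani 1996), the ellipsoid method applies, and he concludes that the explanation of AGPS is then unavailable.

The negative half of this picture has strong quantitative versions (Foster, Karloff and Thaler 2015; Chen, Ye and Wang 2019). Our subject is the positive half. The ellipsoid method performs a long chain of steps, each depending on the previous one. Noticing a pattern is often modeled differently, as the work of very many units in very few consecutive steps (Feldman and Ballard 1982). The standard formalization of such computation is the class NC. A decision maker confined to NC can run least squares, and he can compute the accuracy and the Lasso cost of any regularity shown to him. We ask how much simpler than his own such a regularity can be.

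The answer depends on a number $D$, which measures how far the growth of $\varphi$ is from quadratic. It is $0$ for Ridge and $1$ for Lasso. For convex costs with power-like growth we show the following.

(I) Evaluating a narrow reversible circuit reduces, in logarithmic space, to distinguishing two kinds of knowledgebase. In the first, a regularity of small $\ell_p$ norm explains everything. In the second, even regularities of polynomially larger norm explain almost nothing. The reduction is unconditional and works for every rational $p\ge1$ other than 2.

(II) If such circuits cannot be evaluated in NC, then for $D>0$ the decision maker must sometimes exceed the budget by a factor of $m^{D/4-\delta}$, for any fixed $\delta>0$.

(III) A factor of $O(m^{D/2})$ always suffices, up to a fixed tolerance in accuracy. This part is elementary.

Under the hypothesis in (II), then, the necessary excess is either bounded or polynomial, and its exponent is determined up to a factor of two.

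The closest earlier results concern linear programming. It is P-complete (Dobkin, Lipton and Reiss 1979), even approximately (Serna 1991; Megiddo 1992). Kalai, Raz and Regev (2016) extend this to approximation over a fixed polyhedron, using reductions of quasi-polynomial size. These results rely on inequality constraints that every solution must obey. A Lasso solution may instead use coefficients of the wrong sign and simply pay for them, and here it has a polynomially enlarged budget with which to pay. Lower bounds for parallel convex optimization (Nemirovski 1994; Diakonikolas and Guzmán 2019) apply to algorithms that see the objective through a local oracle, whereas our decision maker sees all the data. On the algorithmic side, the methods of Adil et al. (2019) and Jambulapati, Liu and Sidford (2021) for $\ell_p$ regression use polynomially many consecutive least squares problems. We know of no earlier polynomial-factor hardness result for parallel $\ell_p$ regression.

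Section 2 sets up the problems and Section 3 states the results. Section 4 discusses their meaning and limits. Appendix A contains the proofs, and Appendix B reviews the notions of parallel complexity that we use.

## 2. Framework

The decision maker (henceforth DM) wants to explain a nonzero vector $Y\in\mathbb Q^n$ by the columns of a knowledgebase $\Pi\in\mathbb Q^{n\times m}$. All variables have mean zero. A regularity is a vector $b\in\mathbb R^m$, and its accuracy and cost are

$$R^2(b)=1-\frac{\|Y-\Pi b\|_2^2}{\|Y\|_2^2},\qquad \Theta(b)=\sum_{j=1}^m\varphi(b_j).$$

Following Eilat, the accuracy-cost feasible set is

$$\Gamma=\{(r,c)\ :\ R^2(b)\ge r\text{ and }\Theta(b)\le c\text{ for some }b\}.$$

We consider a fixed cost function with two properties:

**G-1.** $\varphi$ is convex and symmetric around $0$, and $\varphi(0)=0$.

**G-2.** There are rational numbers $p_0,p_\infty\ge1$ and $0<c_1\le c_2$ such that

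$$c_1x^{p_0}\le\varphi(x)\le c_2x^{p_0}\quad(0\le x\le1),\qquad c_1x^{p_\infty}\le\varphi(x)\le c_2x^{p_\infty}\quad(x\ge1).$$

Define $D=\max\{|p_0-2|,|p_\infty-2|\}$. Some familiar examples follow.

| Cost | $p_0$ | $p_\infty$ | $D$ |
|---|---|---|---|
| Ridge | 2 | 2 | 0 |
| Lasso | 1 | 1 | 1 |
| Elastic net | 1 | 2 | 1 |
| Huber | 2 | 1 | 1 |
| Bridge with rational exponent $p\ge1$ | $p$ | $p$ | $\lvert p-2\rvert$ |

We tell the DM that a certain pair is feasible, and allow him both a tolerance $\varepsilon\in(0,1)$ in accuracy and an excess factor $\kappa(m)$ in cost.

**Problem 1 (Approx-Opt):** *Given $Y$, $\Pi$ and a rational pair $(r,c)\in\Gamma$, find a rational vector $b$ with $R^2(b)\ge r-\varepsilon$ and $\Theta(b)\le\kappa(m)\,c$.*

The smallest $\kappa$ that he can guarantee measures the room for fact-free learning. It is the factor by which someone else may simplify his rule without bringing any new data.

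Our source of hardness is the evaluation of a long computation that uses little memory. A *reversible circuit* is a sequence of gates, each of which permutes the possible joint values of at most three binary wires. Logarithms are to base 2, and we put

$$S(N)=\log N\cdot2^{\sqrt{\log\log N}}.$$

**Problem 2 (Narrow-Value):** *Given a reversible circuit with $N$ gates on at most $S(N)$ wires, and the initial values of the wires, determine whether the first wire ends with value 1.*

Applying the gates one by one solves this problem. The standard parallel method tabulates each gate on all $2^{S(N)}$ states and composes the tables, which takes a superpolynomial number of processors.

**Hypothesis H:** *Narrow-Value is not in NC.*

This hypothesis implies $P\ne NC$ and is not known to follow from it. It is a quantitative form of the conjecture that polynomial-time computations with small memory cannot all be parallelized ($SC\not\subseteq NC$; see Greenlaw, Hoover and Ruzzo 1995). It is also a worst-case relative of the cryptographic assumption that iterating a suitable function is inherently sequential (Boneh et al. 2018). Proposition 5 shows what its failure would imply for ordinary, irreversible computation.

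## 3. Computational Complexity Results

We begin with the reduction, which needs no hypothesis. For $p\in[1,\infty]$ write

$$\theta=\left|\frac1p-\frac12\right|.$$

**Theorem 1:** *Let $p\ne2$ be a rational number at least 1, or $\infty$. Let $A,\delta>0$ be rational. There is a logarithmic-space algorithm that maps every instance of Narrow-Value with $N$ gates, for $N$ sufficiently large, to a pair $Y,\Pi$ with $N\le m\le N^{1+2A+\delta}$ variables, at most $2m$ observations, and entries of $O(\log N)$ bits, such that:*

*(a) if the answer is yes, some $b$ has $\|b\|_p\le1$ and $R^2(b)=1$;*

*(b) if the answer is no, every $b\in\mathbb R^m$ satisfies*

$$R^2(b)\le N^{1-\theta A+\delta}\,\|b\|_p+\frac4N .$$

For large $A$, the norm needed for substantial accuracy differs between the two cases by a factor of about $m^{\theta/2}$.

The proof is in Appendix A, and its idea is as follows. The circuit has superpolynomially many states, so the knowledgebase cannot have a variable for each. We represent a state by a vector of signs of polynomial length, obtained from a quadratic form. The wires are divided into blocks, and each block is written on one induced matching of a bipartite graph. For each block and each possible value of it, this gives an orthonormal basis in which the vector is sparse if the block has that value, and spread out if it does not. This holds *whatever the other blocks contain*. An $\ell_p$ norm with $p\ne2$ separates sparse vectors from spread ones by a polynomial factor. The cost function can therefore read the wires, while linear equations apply the gates.

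Our main consequence concerns the DM.

**Theorem 2:** *Assume Hypothesis H. Let $\varphi$ satisfy G-1 and G-2 with $D>0$. For every $\gamma<D/4$ and every tolerance $\varepsilon\in(0,1)$, no NC algorithm solves Approx-Opt with $\kappa(m)=m^\gamma$. This holds even when $r=1$.*

Take Lasso and $\varepsilon=0.99$. The DM knows that a regularity within his budget fits the data perfectly, and he may spend $m^{0.24}$ times that budget. He still cannot be sure of explaining one percent of the variance.

The next result shows that the exponent has the right order.

**Proposition 3:** *For every $\varepsilon\in(0,1)$ there is an NC algorithm, independent of $\varphi$, that solves Approx-Opt with $\kappa(m)=O(m^{D/2})$ for every $\varphi$ satisfying G-1 and G-2. The implied constant depends on $\varphi$ and $\varepsilon$.*

Under Hypothesis H, an excess factor of $m^{o(1)}$ is therefore attainable in NC for such a cost if and only if $D=0$. In that case a constant factor is attainable.

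Theorem 1 also applies to $\ell_p$ regression in a form that is standard in optimization.

**Corollary 4:** *Let $p$ be as in Theorem 1, let $\delta>0$, and consider estimating $\min\{\|b\|_p:\Pi b=Y\}$.*

*(a) Under Hypothesis H, no NC algorithm does so within a factor of $m^{\theta/2-\delta}$.*

*(b) Assume, more strongly, that Narrow-Value has no polynomial-size circuits of depth $O(N^{1-\beta})$ for any $\beta>0$. Then no polynomial-size circuits of depth $O(m^{\theta/(2+\theta)-\delta})$ estimate the minimum within a factor of 2.*

For comparison with (a), the solution of least Euclidean norm is within a factor of $m^\theta$, by Hölder's inequality. The exponent in (b) is $1/5$ for $p\in\{1,\infty\}$, and $(p-2)/(5p-2)$ for $2<p<\infty$. In the latter range Adil et al. (2019) use about $m^{(p-2)/(3p-2)}$ consecutive least squares problems.

Finally, the failure of Hypothesis H would give a general speed-up.

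**Proposition 5:** *If Hypothesis H is false, there is a constant $a$ with the following property. Every decision problem solvable simultaneously in polynomial time and linear space has, on inputs of length $L$, circuits of depth $O(L^a)$ and size $2^{O(L/\log L)}$.*

Here $a$ does not depend on the degree of the running time. The standard simulation with this feature, which composes tables of all configurations, has size $2^{\Theta(L)}$.

## 4. Discussion

The argument of AGPS needs a regularity that the DM can appreciate and cannot find. It also needs someone who can find it. When the search is NP-hard, the second requirement is awkward, because the difficulty applies to everybody. With convex costs the two roles separate naturally. A patient investigator finds a nearly optimal regularity by a long calculation. A DM who reasons in few steps checks it at once, although, under Hypothesis H, he may be unable to come within a polynomial factor of its cost. Convexity alone therefore does not exclude a computational explanation of fact-free learning. Among the costs we consider, it is quadratic growth that keeps the surprise bounded.

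The results have several limits. They concern the worst case, and we do not claim that NC describes human cognition exactly. Hypothesis H is stronger than $P\ne NC$, and the circuits we start from can be evaluated quickly with quasi-polynomially many processors, so our bounds say nothing about a DM with that many. We have not obtained a polynomial factor from $P\ne NC$ alone.

We have also not determined the exact exponent. The loss of a factor of two in our construction arises because each matching covers about half of the vertices. Whether some parallel procedure improves polynomially on Ridge regression as a substitute for Lasso remains open.

## Appendix A - Proofs

### Proof of Theorem 1

*Remark:* Several ingredients are borrowed. The graph in Lemma A.1 is a version of the Ruzsa-Szemerédi graphs of Fischer et al. (2002) and Goel, Kapralov and Khanna (2012). Lemma A.2 rests on the classical evaluation of quadratic character sums, familiar from Kerdock codes (Calderbank et al. 1997). Representing strings by nearly orthogonal vectors is the idea of quantum fingerprints (Buhrman et al. 2001). Tracking the weight that a relaxed solution puts on the true encoded state is in the spirit of Kalai, Raz and Rothblum (2014). The new step is to combine the first two ingredients so that a norm reads any block, with a polynomial gap, in polynomial dimension.

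**Part I: Encoding the states**

Fix a rational $\eta>0$ with $\eta<1/4$ and $6\eta A\le\delta$. Set

$$\ell=\lceil\log N\rceil,\quad e=\lceil\log\ell\rceil,\quad q=2^e,\quad h=\lceil e^{2/3}\rceil,\quad t=\lceil4^{\sqrt e}\rceil .$$

Let $k$ be the least multiple of $(2h)^h$ that is at least $A\ell/e$, and let $d=\lfloor\eta k\rfloor$. Since $(2h)^h=\ell^{o(1)}$, we have $ke=(A+o(1))\ell$. Hence, for large $N$,

$$q^k=N^{A+o(1)},\qquad 1\le d\le k\le q,\qquad tde\ge S(N).\tag{1}$$

**Lemma A.1 (induced matchings):** *Between two sets of $k$ vertices there are matchings $M_1,\dots,M_t$, each with the same number $\rho\ge(1-\eta)k/2$ of edges, such that for $i\ne j$ no edge of $M_i$ has both endpoints covered by $M_j$.*

*Proof:* Choose $v_1,\dots,v_t\in\{-1,1\}^h$ greedily so that $|v_i\cdot v_j|\le g:=\lfloor\eta h\rfloor$ for $i\ne j$. By Hoeffding's inequality, each chosen vector excludes at most a fraction $2\exp(-\eta^2h/2)$ of the cube. Since $\log t=o(h)$, the choice succeeds.

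First let each side be $(\mathbb Z/2h\mathbb Z)^h$, and put

$$M_j=\{(a,a+v_j)\ :\ a\cdot v_j \bmod 2h\in[0,h-g-1]\}.$$

The residue $a\cdot v_j$ is uniformly distributed, so $M_j$ covers a fraction $(h-g)/(2h)\ge(1-\eta)/2$ of each side. Since $v_j\cdot v_j=h$, its right endpoints $a'$ satisfy $a'\cdot v_j\in[h,2h-g-1]$ modulo $2h$. If $a$ is a left endpoint of $M_j$ and $i\neq j$, then $(a+v_i)\cdot v_j\in[-g,h-1]$ modulo $2h$. Thus $a+v_i$ is not covered by $M_j$.

Now take $k/(2h)^h$ disjoint copies of this graph. QED.

Let $\mathbb F$ be the field with $q$ elements, and let $\chi:\mathbb F\to\{-1,1\}$ be a nontrivial additive character. Label the left vertices by distinct elements of $\mathbb F$. Let $\Sigma$ be the additive group of polynomials over $\mathbb F$ of degree less than $d$. An element of $\Sigma$ is a string of $de$ bits. By (1), after adding unused wires, we may divide the wires into $t$ blocks and regard a state of the circuit as an element $z\in\Sigma^t$. The first wire belongs to block 1.

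Let $\Omega=\mathbb F^k\times\mathbb F^k$, with a coordinate $\xi_a$ for each left vertex and a coordinate $\zeta_{a'}$ for each right vertex. For real functions on $\Omega$, the inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_{L_\nu}$ refer to the uniform *probability* measure. Define

$$\psi_{j,\sigma}(\xi,\zeta)=\chi\Big(\sum_{(a,a')\in M_j}\sigma(a)\,\xi_a\zeta_{a'}\Big)\quad(\sigma\in\Sigma),\qquad \Psi_z=\prod_{j=1}^t\psi_{j,z_j}.$$

These functions take the values $\pm1$, and $\Psi_z\Psi_{z'}=\Psi_{z+z'}$. Note that $z+z=0$.

For $\tau\in\Sigma$, let $U_{j,\tau}$ be the following linear map on functions on $\Omega$. First multiply by $\psi_{j,\tau}$. Then take the Fourier transform in the $2\rho$ coordinates covered by $M_j$, with kernel $q^{-\rho}\chi(x\cdot y)$, holding the other coordinates fixed. This map is orthogonal, and its matrix entries are $0$ or $\pm q^{-\rho}$.

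**Lemma A.2 (reading a block):** *Let $w$ be the number of left endpoints $a$ of $M_j$ with $z_j(a)=\tau(a)$. For every $\nu\in[1,\infty]$,*

$$\|U_{j,\tau}\Psi_z\|_{L_\nu}=q^{\,w(1-2/\nu)}.$$

*Moreover, $w=\rho$ if $z_j=\tau$, and $w<d$ otherwise.*

*Proof:* Fix the coordinates not covered by $M_j$. By Lemma A.1, every monomial coming from another matching becomes linear or constant. Hence, up to a constant sign,

$$\psi_{j,\tau}\Psi_z=\prod_{(a,a')\in M_j}\chi\big(s_a\xi_a\zeta_{a'}+x_a\xi_a+y_a\zeta_{a'}\big),\qquad s_a=z_j(a)+\tau(a),$$

for some $x_a,y_a\in\mathbb F$. The Fourier transform factors over the edges. Each factor has the form

$$q^{-1}\sum_{\xi,\zeta\in\mathbb F}\chi(s_a\xi\zeta+x\xi+y\zeta),$$

where $(x,y)$ is the pair of frequencies shifted by $(x_a,y_a)$. If $s_a\ne0$, summing over $\xi$ forces $\zeta=x/s_a$, and the factor is $\pm1$. If $s_a=0$, the factor is $q$ when $x=y=0$ and is zero otherwise.

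Thus $U_{j,\tau}\Psi_z$ has absolute value $q^w$ on a fraction $q^{-2w}$ of $\Omega$ and vanishes elsewhere. This gives the norm. The last assertion holds because a nonzero polynomial in $\Sigma$ has fewer than $d$ roots. QED.

Let $p'$ be the conjugate exponent of $p$. Define a set of *tests* $T(\sigma)\subseteq\Sigma$ and two numbers $P,Q$ as follows.

| Case | $T(\sigma)$ | $P$ | $Q$ |
|---|---|---|---|
| $p<2$ | $\{\sigma\}$ | $q^{-2\theta\rho}$ | $q^{2\theta d}$ |
| $p>2$ | $\Sigma\setminus\{\sigma\}$ | $q^{2\theta d}$ | $q^{-2\theta\rho}$ |

**Lemma A.3:**

*(a) If $z_j=\sigma$, then $\|U_{j,\tau}\Psi_z\|_{L_p}\le P$ for every $\tau\in T(\sigma)$.*

*(b) If $z_j\ne\sigma$, then $\|U_{j,\tau}\Psi_z\|_{L_{p'}}\le Q$ for some $\tau\in T(\sigma)$.*

*Proof:* If $p<2$, then $1-2/p=-2\theta$ and $1-2/p'=2\theta$. Apply Lemma A.2 with $\tau=\sigma$. If $p>2$, the signs are reversed. In (a) every test differs from $z_j$, so $w<d$. In (b) choose $\tau=z_j$, so $w=\rho$. QED.

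In both cases $\rho-d\ge(1-3\eta)k/2$, and therefore

$$PQ=q^{-2\theta(\rho-d)}\le N^{-\theta A(1-3\eta)+o(1)}.\tag{2}$$

**Part II: Construction of the knowledgebase**

Gate $i$ touches a set $J_i$ of between one and three blocks, and acts as a permutation $\pi_i$ of $\mathcal A_i=\Sigma^{J_i}$. We regard $\alpha\in\mathcal A_i$ as a state that is zero outside $J_i$. Add a final step $N+1$ with $J_{N+1}=\{1\}$, and let $\mathcal A_{N+1}$ consist of the values of block 1 in which the first wire is 1.

A *cell* is a tuple $\omega=(i,\alpha,j,\tau)$ with $1\le i\le N+1$, $\alpha\in\mathcal A_i$, $j\in J_i$ and $\tau\in T(\alpha_j)$. The coefficient vector $b$ consists of one function $b_\omega:\Omega\to\mathbb R$ for each cell. If $W$ is the number of cells, then

$$N\le W\le3(N+1)q^{4d}\le N^{1+4\eta A+o(1)},\qquad m=Wq^{2k}\le N^{1+2A+\delta}.\tag{3}$$

For each pair $(i,\alpha)$, take its lexicographically first cell $\omega=(i,\alpha,j,\tau)$ and write $f_{i,\alpha}=U_{j,\tau}^{-1}b_\omega$. Define the following linear functions of $b$:

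$$I_i=\sum_{\alpha\in\mathcal A_i}f_{i,\alpha}\quad(i\le N+1),\qquad O_i=\sum_{\alpha\in\mathcal A_i}\Psi_{\alpha+\pi_i(\alpha)}\,f_{i,\alpha}\quad(i\le N).$$

They represent the encoded state before and after step $i$. The *residuals* are the functions

- $U_{j,\tau}^{-1}b_\omega-f_{i,\alpha}$, for each cell $\omega=(i,\alpha,j,\tau)$ that is not the first of its pair;
- $O_i-I_{i+1}$, for $1\le i\le N$.

There are at least $N+1$ first cells, so there are fewer than $W$ residuals.

Let $z^0$ be the initial state. Choose an integer power $\mu$ of two with

$$\tfrac14\le\mu\,m^{1/p}P\le1.\tag{4}$$

The observations come in groups indexed by $\Omega$. In the first group, $\Pi b$ equals $I_1$ and $Y$ equals $\mu\Psi_{z^0}$. Each residual gives another group, in which $\Pi b$ equals $m$ times that residual and $Y$ equals zero. Finally, as in Eilat's reduction, append the negative of every observation. This centers all the variables and leaves $R^2$ unchanged. There are at most $2m$ observations.

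Let $\Delta^2$ be the sum of the squared $L_2$ norms of the residuals. Then

$$R^2(b)=1-\frac{\|\mu\Psi_{z^0}-I_1\|_{L_2}^2+m^2\Delta^2}{\mu^2}\ \le\ \frac{2\langle\Psi_{z^0},I_1\rangle}{\mu}-\frac{m^2\Delta^2}{\mu^2}.\tag{5}$$

The construction uses $O(\log N)$ space. The vectors $v_j$ occupy $th=o(\ell)$ bits, and an irreducible polynomial defining $\mathbb F$ can be found by exhaustive search. A cell or a point of $\Omega$ occupies $O(\ell)$ bits. Each entry of $\Pi$ is $0$, $\pm q^{-\rho}$ or $\pm mq^{-\rho}$, and is computed from its row, its column and at most two gates by arithmetic in $\mathbb F$. Each entry of $Y$ is computed by reading the initial state one block at a time. Since $1/p$ is rational, $\mu$ can be chosen from $\log P$ and the binary length of $m$.

**Part III-a: The answer is yes**

Let $z^i$ be the state after gate $i$, and let $\alpha_i^*$ be the restriction of $z^{i-1}$ to $J_i$. Because the answer is yes, $\alpha^*_{N+1}\in\mathcal A_{N+1}$. Set

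$$b_{(i,\alpha,j,\tau)}=\begin{cases}\mu\,U_{j,\tau}\Psi_{z^{i-1}}&\text{if }\alpha=\alpha_i^*,\\0&\text{otherwise.}\end{cases}$$

Then $I_i=\mu\Psi_{z^{i-1}}$. Since $z^i=z^{i-1}+\alpha_i^*+\pi_i(\alpha_i^*)$, we also have $O_i=\mu\Psi_{z^i}$. All residuals vanish, so $R^2(b)=1$.

By Lemma A.3(a), every cell has $\|b_\omega\|_{L_p}\le\mu P$. Hence $\|b\|_p\le m^{1/p}\mu P\le1$. QED.

**Part III-b: The answer is no**

Keep the notation $z^i$ and $\alpha_i^*$, and let $b$ be arbitrary. Say that a state $z$ *conflicts* with $(i,\alpha)$ if its restriction to $J_i$ differs from $\alpha$.

*Claim:* If $z$ conflicts with $(i,\alpha)$, then some cell $\omega=(i,\alpha,j,\tau)$ satisfies

$$|\langle\Psi_z,f_{i,\alpha}\rangle|\le Q\,\|b_\omega\|_{L_p}+\|U_{j,\tau}^{-1}b_\omega-f_{i,\alpha}\|_{L_2}.\tag{6}$$

*Proof:* Choose $j\in J_i$ with $z_j\ne\alpha_j$, and choose $\tau$ by Lemma A.3(b). By orthogonality,

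$$\langle\Psi_z,f_{i,\alpha}\rangle=\langle U_{j,\tau}\Psi_z,b_\omega\rangle+\langle\Psi_z,\,f_{i,\alpha}-U_{j,\tau}^{-1}b_\omega\rangle .$$

Apply Hölder's inequality to the first term and the Cauchy-Schwarz inequality to the second. This proves the claim.

Put $w_i=\langle\Psi_{z^{i-1}},I_i\rangle$. For $i\le N$ and $\alpha\in\mathcal A_i$, let $y^{i,\alpha}=z^i+\alpha+\pi_i(\alpha)$. Then

$$\langle\Psi_{z^i},O_i\rangle=\sum_{\alpha\in\mathcal A_i}\langle\Psi_{y^{i,\alpha}},f_{i,\alpha}\rangle .$$

For $\alpha=\alpha_i^*$ we have $y^{i,\alpha}=z^{i-1}$, so this term equals the corresponding term of $w_i$. Therefore

$$w_i-w_{i+1}=\sum_{\alpha\ne\alpha_i^*}\Big(\langle\Psi_{z^{i-1}},f_{i,\alpha}\rangle-\langle\Psi_{y^{i,\alpha}},f_{i,\alpha}\rangle\Big)+\langle\Psi_{z^i},\,O_i-I_{i+1}\rangle.\tag{7}$$

Let $\alpha\ne\alpha_i^*$. The state $z^{i-1}$ conflicts with $(i,\alpha)$ by definition. So does $y^{i,\alpha}$: its restriction to $J_i$ is $\alpha+\pi_i(\alpha)+\pi_i(\alpha_i^*)$, which differs from $\alpha$ because $\pi_i$ is injective. At the final step, $z^N$ conflicts with every $\alpha\in\mathcal A_{N+1}$, because the answer is no.

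Sum (7) over $i\le N$, add $w_{N+1}$, and apply (6). Each cell and each residual is used at most twice, and there are fewer than $m$ residuals. Hence

$$|w_1|\le2Q\sum_\omega\|b_\omega\|_{L_p}+2\sqrt m\,\Delta .$$

By Hölder's inequality over the cells, and then by (4),

$$\sum_\omega\|b_\omega\|_{L_p}\le W^{1-1/p}|\Omega|^{-1/p}\|b\|_p=Wm^{-1/p}\|b\|_p\le4\mu PW\|b\|_p .$$

Substituting into (5), with $x=\Delta/\mu$, gives

$$R^2(b)\le16\,PQW\,\|b\|_p+4\sqrt m\,x-m^2x^2\le16\,PQW\,\|b\|_p+\frac4m .$$

By (2), (3) and $\theta\le1/2$, for large $N$ we have $16PQW\le N^{1-\theta A+6\eta A}\le N^{1-\theta A+\delta}$. Since $m\ge N$, part (b) follows. QED.

### Proof of Theorem 2

We may assume that $\gamma$ is positive and rational. Let $p\in\{p_0,p_\infty\}$ satisfy $|p-2|=D$. Then $p\theta=D/2$, so $2\gamma/p<\theta$. We can therefore choose a large rational $A$ and a small rational $\delta>0$ such that

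$$\beta:=\frac\gamma p(1+2A+\delta)+\delta<\theta A-1-2\delta .$$

Apply Theorem 1 to an instance of Narrow-Value. For large $N$,

$$(1+2c_2/c_1)\,m^\gamma\le N^{\beta p}.\tag{8}$$

Fix an integer $B>\max\{\beta,\,1+2A+\delta\}$ for which $Bp$ is an integer. Let $\lambda=N^{-B}$ if $p=p_0$, and $\lambda=N^B$ otherwise. Replace $Y$ by $\lambda Y$, and set $r=1$ and $c=2c_2\lambda^p$.

*Claim:* If $\|b\|_p\le\lambda$, then $\Theta(b)\le c$. If $\Theta(b)\le m^\gamma c$, then $\|b\|_p\le N^\beta\lambda$.

*Proof:* Suppose $p=p_0$. The first assertion follows from G-2 and $\lambda\le1$. For the second, G-2 gives $\varphi(x)\ge c_1\min\{|x|,1\}^p$. By (8),

$$\sum_j\min\{|b_j|,1\}^p\le(N^\beta\lambda)^p<1 .$$

Thus every $|b_j|$ is below 1, and the left side equals $\|b\|_p^p$.

Otherwise $p=p_\infty$ and $\lambda^p\ge m$. For all $x$ we have $\varphi(x)\le c_2(|x|^p+1)$ and $|x|^p\le\varphi(x)/c_1+1$. Summing over the coordinates and using (8) gives both assertions. This proves the claim.

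Suppose that an NC algorithm solves Approx-Opt with $\kappa(m)=m^\gamma$, and run it on this input. If its output is a rational vector $b$, compute $R^2(b)$ and estimate $\|b\|_p/(N^\beta\lambda)$ within a factor of 2. Accept if and only if $R^2(b)\ge1-\varepsilon$ and the estimate is at most 2. All of this is in NC.

If the answer is yes, then $(1,c)\in\Gamma$ by Theorem 1(a) and the claim, and the output is accepted. If the answer is no, then by Theorem 1(b) every $b$ with $\|b\|_p\le4N^\beta\lambda$ has

$$R^2(b)\le4N^{\beta+1-\theta A+\delta}+4/N\le4N^{-\delta}+4/N .$$

For large $N$ this is less than $1-\varepsilon$, so no output is accepted. Narrow-Value is therefore in NC, contrary to Hypothesis H. QED.

### Proof of Proposition 3

If $r\le\varepsilon$, output $0$. Otherwise let $u_0$ have the least Euclidean norm among vectors of accuracy at least $r$. Its norm lies between $2^{-L}$ and $2^L$, where $L$ is a fixed polynomial in the input length. The lower bound follows from $\varepsilon<R^2(u_0)\le2\|\Pi u_0\|_2/\|Y\|_2$. The upper bound holds because some least squares solution has polynomial bit length.

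For all integers $|i|\le L$ in parallel, compute the Ridge regression

$$b^{(i)}=\operatorname{argmin}_b\ \big\{1-R^2(b)+\varepsilon\,4^{-i}\|b\|_2^2\big\}.$$

Each is the solution of a nonsingular linear system, so this is in NC. Among those with accuracy at least $r-\varepsilon$, output one of least Euclidean norm, and call it $b$.

Consider an $i$ with $\|u_0\|_2\le2^i\le2\|u_0\|_2$. Comparison with $u_0$ shows that the minimum above is at most $1-r+\varepsilon$. Hence $R^2(b^{(i)})\ge r-\varepsilon$ and $\|b^{(i)}\|_2\le K\|u_0\|_2$, where $K=2\sqrt{1+1/\varepsilon}$. So $b$ exists. If $u$ witnesses $(r,c)\in\Gamma$ and $s=\|u\|_2$, then $\|b\|_2\le Ks$.

Let $x_0=s/\sqrt{2m}$. Let $g_-$ and $g_+$ be the minimum and maximum of $\varphi(x)/x^2$ on $[x_0,Ks]$. The coordinates of $u$ that are smaller than $x_0$ in absolute value carry at most half of its squared norm. Also, $\varphi$ is non-decreasing on $[0,\infty)$. Therefore

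$$\Theta(u)\ge g_-s^2/2,\qquad \Theta(b)\le m\varphi(x_0)+g_+K^2s^2\le g_+\left(\tfrac12+K^2\right)s^2 .$$

By G-2, $\varphi(x)/x^2$ lies between $c_1$ and $c_2$ times a function whose logarithm is $D$-Lipschitz in $\log x$. Thus $g_+/g_-\le(c_2/c_1)(K\sqrt{2m})^D$, and $\Theta(b)\le O(m^{D/2})\,c$. QED.

### Proof of Corollary 4

The system $\Pi b=Y$ of Theorem 1 always has a solution. Indeed, start with $I_1=\mu\Psi_{z^0}$. At each step choose any one $\alpha\in\mathcal A_i$, set $f_{i,\alpha}=I_i$, set the other $f_{i,\alpha'}$ to zero, and continue with $I_{i+1}=O_i$. Then put $b_\omega=U_{j,\tau}f_{i,\alpha}$ in every cell.

Apply Theorem 1 with parameters $A$ and $\delta'$. The minimum norm is at most 1 if the answer is yes. For large $N$, it is at least $\frac12N^{\theta A-1-\delta'}$ if the answer is no.

For (a), note that $(\theta A-1-\delta')/(1+2A+\delta')$ tends to $\theta/2$ as $A$ grows.

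For (b), take $A=(1+2\delta')/\theta$. The gap then tends to infinity, and $m\le N^{(2+\theta)/\theta+O(\delta')}$. For small $\delta'$, depth $O(m^{\theta/(2+\theta)-\delta})$ is $O(N^{1-\beta})$ for some $\beta>0$. The reduction adds only polylogarithmic depth and polynomial size. QED.

### Proof of Proposition 5

A machine with linear space has configurations of $O(L)$ bits, and one of its steps is computed by a Boolean circuit of size $O(L)$. Bennett's (1989) simulation performs $T$ steps reversibly, using $O(\log T)$ stored configurations and $O(T^{\log 3})$ evaluations of the step. For $T$ polynomial in $L$, this gives a reversible circuit with polynomially many gates on $O(L\log L)$ wires.

Pad it with identity gates to length $N=2^{\lceil L/\log L\rceil}$. Then $S(N)/(L\log L)\to\infty$, so for large $L$ the result is an instance of Narrow-Value. If Narrow-Value has circuits of polynomial size and depth $O(\log^aN)$, substituting this $N$ gives the stated bounds. QED.

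## Appendix B - Concepts from the theory of parallel complexity

A parallel algorithm is modeled by a family of Boolean circuits with gates of bounded fan-in, one circuit for each input length. The *size* of a circuit is its number of gates and represents total work. Its *depth* is the length of its longest path and represents time when independent operations are performed together.

*NC* is the class of problems solved by efficiently constructible families of polynomial size and depth polynomial in the logarithm of the input length. It is contained in *P*, the class of problems solvable in polynomial time, and the containment is believed to be strict. *SC* is the class of problems solvable simultaneously in polynomial time and polylogarithmic space. Narrow-Value belongs to SC.

Rational arithmetic, long sums, and approximation of fixed roots are in NC. So is the solution of nonsingular linear systems (Csanky 1976). Every logarithmic-space computation is in NC, and the composition of two NC algorithms is in NC. A logarithmic-space reduction therefore transfers an NC algorithm for its target problem to its source problem. Greenlaw, Hoover and Ruzzo (1995) give a full treatment.

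## References

- **Adil, D., Kyng, R., Peng, R. and Sachdeva, S.** (2019), "Iterative Refinement for $\ell_p$-norm Regression", *Proceedings of SODA*.
- **Aragones, E., Gilboa, I., Postlewaite, A. and Schmeidler, D.** (2005), "Fact-Free Learning", *American Economic Review*, 95(5).
- **Bennett, C.** (1989), "Time/Space Trade-offs for Reversible Computation", *SIAM Journal on Computing*, 18(4).
- **Boneh, D., Bonneau, J., Bünz, B. and Fisch, B.** (2018), "Verifiable Delay Functions", *Proceedings of CRYPTO*.
- **Buhrman, H., Cleve, R., Watrous, J. and de Wolf, R.** (2001), "Quantum Fingerprinting", *Physical Review Letters*, 87.
- **Calderbank, A. R., Cameron, P., Kantor, W. and Seidel, J.** (1997), "$\mathbb Z_4$-Kerdock Codes, Orthogonal Spreads, and Extremal Euclidean Line-Sets", *Proceedings of the London Mathematical Society*, 75.
- **Chen, Y., Ye, Y. and Wang, M.** (2019), "Approximation Hardness for a Class of Sparse Optimization Problems", *Journal of Machine Learning Research*, 20(38).
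- **Csanky, L.** (1976), "Fast Parallel Matrix Inversion Algorithms", *SIAM Journal on Computing*, 5(4).
- **Diakonikolas, J. and Guzmán, C.** (2019), "Lower Bounds for Parallel and Randomized Convex Optimization", *Proceedings of COLT*.
- **Dobkin, D., Lipton, R. and Reiss, S.** (1979), "Linear Programming Is Log-Space Hard for P", *Information Processing Letters*, 8.
- **Eilat, R.** (n.d.), "Computational Tractability of Searching for Optimal Regularities", manuscript, Tel-Aviv University.
- **Feldman, J. and Ballard, D.** (1982), "Connectionist Models and Their Properties", *Cognitive Science*, 6.
- **Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A.** (2002), "Monotonicity Testing over General Poset Domains", *Proceedings of STOC*.
- **Foster, D., Karloff, H. and Thaler, J.** (2015), "Variable Selection Is Hard", *Proceedings of COLT*.
- **Goel, A., Kapralov, M. and Khanna, S.** (2012), "On the Communication and Streaming Complexity of Maximum Bipartite Matching", *Proceedings of SODA*.
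- **Greenlaw, R., Hoover, H. J. and Ruzzo, W.** (1995), *Limits to Parallel Computation: P-Completeness Theory*, Oxford University Press.
- **Jambulapati, A., Liu, Y. P. and Sidford, A.** (2021), "Improved Iteration Complexities for Overconstrained $p$-Norm Regression", arXiv:2111.01848.
- **Kalai, Y. T., Raz, R. and Regev, O.** (2016), "On the Space Complexity of Linear Programming with Preprocessing", *Proceedings of ITCS*.
- **Kalai, Y. T., Raz, R. and Rothblum, R.** (2014), "How to Delegate Computations: The Power of No-Signaling Proofs", *Proceedings of STOC*.
- **Megiddo, N.** (1992), "A Note on Approximate Linear Programming", *Information Processing Letters*, 42.
- **Nemirovski, A.** (1994), "On Parallel Complexity of Nonsmooth Convex Optimization", *Journal of Complexity*, 10.
- **Serna, M.** (1991), "Approximating Linear Programming Is Log-Space Complete for P", *Information Processing Letters*, 37.
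- **Tibshirani, R.** (1996), "Regression Shrinkage and Selection via the Lasso", *Journal of the Royal Statistical Society B*, 58.
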